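# Curvature-Free Learning Guarantees for Possibilistic Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic variational inference fits a conjugate possibility function by minimizing the upper consistency bound with natural gradients. The existing derivation of this learning rule assumes that the loss is more curved than the log-partition function, and gives no convergence guarantee. We show that the exact rule needs no curvature assumption on either the loss or the exponential family. For every regular family of dimension $d$ and every sequence of losses, its regret after $n$ steps is at most $5\Delta(\Delta+d+1)\log(n+1)$, where $\Delta$ is the Kullback–Leibler diameter of the region explored. In the worst case, no strategy improves the coefficient of $\log n$ by more than a universal factor. Earlier bounds for the underlying Frank–Wolfe iteration involve constants that $d$ and $\Delta$ do not control. The result is specific to log-partition functions and fails for their Legendre transforms. For a fixed loss, we characterize the limit of the rule as the unique stable extension of the posterior mode.

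## 1 Introduction

Natural gradients are a standard tool in variational inference (VI), because the geometry of an exponential family turns each update into a simple average (Khan and Rue, 2023). Although the update has the same form for every family, its guarantees usually rest on smoothness constants that depend on the family and can be arbitrarily large.

Singh et al. (2025) carried VI over to possibility theory, where suprema replace integrals. They introduced two consistency bounds (CBOs), attached a conjugate family of possibility functions to each exponential family, and computed the natural gradient of the bounds over this family. A Taylor expansion then led to a Newton-like update. For the upper CBO, this expansion requires the Hessian of the loss to dominate that of the log-partition, which cannot hold everywhere when the posterior has several modes.

The natural-gradient step itself makes sense without the expansion. *Does this exact rule converge for arbitrary losses, and can its speed be bounded for all exponential families at once?* The obstacle is the Fisher information, which can be arbitrarily large along a segment of distributions that are all close in Kullback–Leibler (KL) divergence.

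**Contributions.** We answer both questions positively on regions of finite KL diameter. Although the curvature met in one step is unbounded, its average along any trajectory is controlled by the dimension and the diameter alone (Theorem 2). This gives logarithmic regret for arbitrary losses, with a rule that knows neither quantity. The bound is minimax optimal up to a constant (Theorem 3), and it has no counterpart for the dual conjugate family (Proposition 4). We also identify the point to which the rule converges (Proposition 3).

**Outline.** Section 2 introduces the objects, and Section 3 presents the rule with its classical analysis. Section 4 contains the main theorem. Section 5 treats a fixed loss, Section 6 gives lower bounds, and Section 7 discusses limitations. Related work, notation and proofs are in Appendices A, B and C.

## 2 Primer on Consistency Bounds and Conjugate Families

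Let $p_\theta(x)=\exp(\theta^\top T(x)-A(\theta)-B(x))$ be a regular and minimal exponential family. Its natural parameter space $\Theta\subseteq\mathbb R^d$ is open and convex, and $A$ is smooth and strictly convex on it. We write

$$
D(\theta\|\eta)\doteq A(\theta)-A(\eta)-\nabla A(\eta)^\top(\theta-\eta)=\mathrm{KL}(p_\eta\|p_\theta).
$$

The *KL diameter* of $K\subset\Theta$ is $\sup_{\theta,\eta\in K}D(\theta\|\eta)$.

A *possibility function* is a map $f:\Theta\to[0,1]$ with supremum $1$. The pointwise order is denoted by $\preceq$, and the *max-relative entropy* is $D_{\max}(f\|g)\doteq\sup_{\{f>0\}}\log(f/g)\ge0$. The conjugate family $\mathcal G_A$ consists of the functions $g_\eta\doteq\exp(-D(\cdot\|\eta))$, indexed by their mode $\eta\in\Theta$.

A *loss* is any function $\hat\ell:\Theta\to(-\infty,+\infty]$ that is bounded below and finite somewhere. It includes the negative log-prior, so it is infinite where the prior vanishes. With $Z_{\max}\doteq\sup e^{-\hat\ell}$, the posterior is $g^\star_{\max}\doteq e^{-\hat\ell}/Z_{\max}$, and the upper CBO of $g_\eta$ is

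$$
\overline{\mathrm{CBO}}(\eta)\doteq\sup_{\theta\in\Theta}\big\{D(\theta\|\eta)-\hat\ell(\theta)\big\}=\log Z_{\max}+D_{\max}(g^\star_{\max}\|g_\eta).\tag{1}
$$

We call $\theta$ an *$\varepsilon$-witness* at $\eta$ if it attains this supremum to within $\varepsilon<\infty$.

## 3 Natural-Gradient Learning and the Curvature Constant

The gradient of $D(\theta\|\eta)$ in $\eta$ is $\nabla^2A(\eta)(\eta-\theta)$. A natural-gradient step on (1) therefore moves $\eta$ towards a witness (Singh et al., 2025, Proposition 3). We let the loss change between steps, as it does with minibatches or streaming data.

> **Algorithm 1: exact upper-CBO rule.** Start from $\eta_1\in\Theta$. For $t=1,2,\dots$
>
> 1. Receive a loss $\hat\ell_t$, with upper bound $\overline{\mathrm{CBO}}_t$.
> 2. Find an $\varepsilon_t$-witness $\theta_t$ at $\eta_t$.
> 3. Set $\eta_{t+1}=(1-\rho_t)\eta_t+\rho_t\theta_t$.

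Throughout, the step sizes satisfy

$$
0<\rho_1\le1,\qquad 0<\rho_t<1\ \ (t\ge2),\qquad \rho_{t+1}^{-1}\le1+\rho_t^{-1}.\tag{2}
$$

This allows constant steps, as well as $\rho_t=1/t$, for which $\eta_{t+1}$ is the running mean of the witnesses. Define the regret against $u\in\Theta$ and the accumulated curvature by

$$
R_n(u)\doteq\sum_{t=1}^n\big[\overline{\mathrm{CBO}}_t(\eta_t)-\overline{\mathrm{CBO}}_t(u)\big],\qquad
\Gamma_n\doteq\sum_{t=1}^n\frac{D(\eta_{t+1}\|\eta_t)}{\rho_t}.
$$

Algorithm 1 is mirror descent in the coordinate $\nabla A(\eta)$, and for a fixed loss it is also a Frank–Wolfe method (Bach, 2015). The following estimate is standard in those literatures (Azoury and Warmuth, 2001; Jaggi, 2013; Freund and Grigas, 2016).

**Theorem 1 (Classical curvature bound).** *For every $u\in\Theta$,*

$$
R_n(u)+\frac{D(\eta_{n+1}\|u)}{\rho_n}\le\Big(\frac1{\rho_1}-1\Big)D(\eta_1\|u)+\Gamma_n+\sum_{t=1}^n\varepsilon_t.\tag{3}
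$$

*If a convex set $K\subset\Theta$ contains $\eta_1,\theta_1,\dots,\theta_n$, then $\Gamma_n\le\frac12C_K\sum_t\rho_t$, where*

$$
C_K\doteq\sup_{\theta,\eta\in K,\ 0<\rho\le1}\ \frac2{\rho^2}\,D\big(\eta+\rho(\theta-\eta)\,\|\,\eta\big).
$$

For Gaussian candidates of fixed precision, the curvature constant $C_K$ is twice the KL diameter. For other families it can be arbitrarily larger.

**Example 1.** Consider $d$ independent Poisson counts, so that $A(\theta)=\sum_ie^{\theta_i}$. Fix $\beta,N>0$, write $\theta(v)_i\doteq\log\beta-v_i$, and let $K$ be the simplex with vertices $\theta(0),\theta(Ne_1),\dots,\theta(Ne_d)$. On $K$,

$$
D(\theta(u)\|\theta(v))=\beta\sum_{i=1}^d\big[e^{-u_i}-e^{-v_i}+e^{-v_i}(u_i-v_i)\big]\le\beta(d+N).\tag{4}
$$

For $\beta=\Delta/(d+N)$, the KL diameter is at most $\Delta$. However, letting $\rho\to0$ along an edge from $\theta(0)$ gives $C_K\ge\beta N^2$, which diverges with $N$. The self-concordance constants on $K$ diverge as well.

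## 4 Possibilistic Learning and a Curvature-Free Analogue

We measure the length of a schedule by

$$
\tau_n\doteq\log\frac{1+\rho_n}{\rho_1}+\sum_{t=2}^n\log\frac1{1-\rho_t}.
$$

It equals $\log(n+1)$ when $\rho_t=1/t$, and is close to $n\rho+\log(1/\rho)$ for a small constant step $\rho$.

**Theorem 2 (Curvature-free bound).** *Consider any regular and minimal exponential family of dimension $d$. Let $\eta_1,\theta_1,\dots,\theta_n\in\Theta$ be arbitrary, and let $\Delta$ bound the KL diameter of their convex hull. The iterates $\eta_{t+1}=(1-\rho_t)\eta_t+\rho_t\theta_t$ satisfy*

$$
\Gamma_n\le5\Delta(\Delta+d+1)\,\tau_n.\tag{5}
$$

*In particular, for arbitrary losses and every $u\in\Theta$, Algorithm 1 with $\rho_t=1/t$ satisfies*

$$
R_n(u)+nD(\eta_{n+1}\|u)\le5\Delta(\Delta+d+1)\log(n+1)+\sum_{t=1}^n\varepsilon_t.\tag{6}
$$

The losses may be non-convex, discontinuous or chosen adversarially, and the sufficient statistic may be unbounded. The proof, given in Appendix C.2, combines two propositions.

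**Proposition 1.** *Let $K\subset\Theta$ be convex with KL diameter at most $\Delta$. Suppose that $\eta,\theta,z,c\in K$, $b\ge0$ and $0\le\kappa\le1/3$ satisfy*

$$
\theta-\eta=\kappa(c-\eta)-b(z-\eta).\tag{7}
$$

*Then, for every $\rho\in[0,1]$,*

$$
D\big(\eta+\rho(\theta-\eta)\,\|\,\eta\big)\le\rho^2\Delta\Big(3+3b+\frac92\Delta\Big)+\rho\kappa\Delta.
$$

**Role of the log-partition:** For $\kappa=0$, condition (7) says that one can move backwards from $\eta$ by $(\theta-\eta)/b$ without leaving $K$. The proposition then bounds the Fisher information in the direction $\theta-\eta$ by $\Delta(6+6b+9\Delta)$. Larger values would require rare outcomes whose probability collapses under $p_\theta$. Moving backwards would inflate those outcomes and violate the diameter bound. Very large curvature is thus confined to the vicinity of the boundary of $K$.

**Proposition 2.** *Let $K\subset\mathbb R^d$ be compact and convex, and let it contain $\eta_1,\theta_1,\dots,\theta_n$. There exist $c,z_1,\dots,z_n\in K$ and numbers $\kappa_t\ge\rho_t$ such that*

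$$
\theta_t-\eta_t=\kappa_t(c-\eta_t)-\Big(\frac{\kappa_t}{\rho_t}-1\Big)(z_t-\eta_t),\qquad
\sum_{t=1}^n\log(1+\kappa_t)\le(d+1)\tau_n.
$$

**Role of averaging:** A large $\kappa_t$ means that $\eta_t$ is close to a part of the boundary from which $\theta_t$ is far. The step then moves the iterate away from that part, and averaging makes its return slow. A volume in dimension $d+1$ counts these events.

## 5 Possibilistic VI with a Fixed Loss

When a candidate $g_\eta$ dominates the posterior, it minimizes (1), and $\eta$ is the only possible posterior mode. We now describe the minimizer in general. Write $J(\eta,\eta')\doteq D(\eta\|\eta')+D(\eta'\|\eta)$, and let $\mathcal F_A$ be the set of possibility functions $f$ with $D_{\max}(f\|g_\eta)<\infty$ for some $\eta$.

**Proposition 3.** *Let $f,f'\in\mathcal F_A$.*

1. *The map $\eta\mapsto D_{\max}(f\|g_\eta)$ has a unique minimizer $m(f)\in\Theta$, which we call the variational mode.*
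2. *If $f\preceq g_\eta$, then $m(f)=\eta$.*
3. *If $e^{a'+v^\top\theta}f(\theta)\le f'(\theta)\le e^{a+v^\top\theta}f(\theta)$ for all $\theta$, where $v\in\mathbb R^d$ and $a,a'\in\mathbb R$, then*
$$
J(m(f),m(f'))\le v^\top(m(f')-m(f))+a-a'.
$$
4. *On upper semicontinuous possibility functions with compact support in $\Theta$, $m$ is the only $\Theta$-valued map with properties 2 and 3.*

Taking $v=0$ gives the stability estimate

$$
J(m(f),m(f'))\le D_{\max}(f\|f')+D_{\max}(f'\|f).
$$

Equality holds when $f$ and $f'$ are the restrictions of $g_\eta$ and $g_{\eta'}$ to $\{\eta,\eta'\}$. No map with property 2 can therefore have a better constant.

**Example 2.** Let $A(\theta)=\vartheta\theta^2/2$, and let $f$ be supported on $\{-1,1\}$ with $\log(f(1)/f(-1))=h$. The posterior mode jumps at $h=0$. The variational mode is $h/(2\vartheta)$ clipped to $[-1,1]$, and it equals the posterior mode once $|h|\ge2\vartheta$.

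Setting $u=m(g^\star_{\max})$ in (3) and using (5) gives the following.

**Corollary 1.** *Suppose that $\hat\ell_t=\hat\ell$ is infinite outside a compact convex set $K\subset\Theta$ of KL diameter $\Delta$, and that $\eta_1\in K$. Let $m=m(g^\star_{\max})$. With $\rho_t=1/t$,*

$$
\frac1n\sum_{t=1}^n\big[\overline{\mathrm{CBO}}(\eta_t)-\overline{\mathrm{CBO}}(m)\big]+\mathrm{KL}(p_m\|p_{\eta_{n+1}})
\le\frac{5\Delta(\Delta+d+1)\log(n+1)+\sum_t\varepsilon_t}{n}.
$$

*With a constant step $\rho<1$ and exact witnesses, the limit superior of the average on the left is at most $5\Delta(\Delta+d+1)\log\frac1{1-\rho}$.*

## 6 Lower Bounds

Fix $d\ge1$ and $\Delta>0$. An *instance* is a regular and minimal family of dimension at most $d$, with a compact convex set $K\subset\Theta$ of KL diameter at most $\Delta$. Its losses are infinite outside $K$.

Let $\mathcal R_n$ denote the minimax regret of an instance. This is the infimum of the worst-case expectation of $\sup_uR_n(u)$ over all strategies, possibly randomized, that choose $\eta_t$ before seeing $\hat\ell_t$.

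**Theorem 3 (Optimality).**

1. *There is an instance for which*
$$
\liminf_{n\to\infty}\frac{\mathcal R_n}{\log n}\ge\frac{\Delta(\Delta+d)}{50}.
$$
2. *For every $n\ge\max\{d,\Delta\}$, there are an instance, a fixed loss and $\eta_1\in K$ such that Algorithm 1 with $\rho_t=1/t$ satisfies*
$$
\overline{\mathrm{CBO}}(\eta_t)-\min\overline{\mathrm{CBO}}\ge\frac{\Delta(\Delta+d)}{75\,n}\qquad\text{for all }t\le n.
$$

Singh et al. (2025, Proposition 2) pair $\mathcal G_A$ with a dual family $\mathcal G_{A^\dagger}$, generated by the Legendre transform $A^\dagger$. Algorithm 1 applies to it with $D$ replaced by the Bregman divergence of $A^\dagger$. Our guarantee does not carry over.

**Proposition 4.** *For every $n$, there is a one-dimensional regular and minimal family with the following property. Over $\mathcal G_{A^\dagger}$, for some fixed loss and starting point, Algorithm 1 with $\rho_t=1/t$ has all its iterates and witnesses in an interval of KL diameter at most $8$, and yet*

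$$
\overline{\mathrm{CBO}}(\eta_t)-\min\overline{\mathrm{CBO}}\ge\tfrac14\qquad\text{for all }t\le n.
$$

## 7 Discussion

The conjugate construction of possibilistic VI uses only the convexity of $A$, and treats $A$ and $A^\dagger$ symmetrically. Learning distinguishes between them. Because $e^A$ is a Laplace transform, the rule behaves on average as though its curvature constant were at most of order $\Delta(\Delta+d)$. The Legendre transform can instead have an arbitrarily sharp corner inside the region, where the iterates keep overshooting the optimum.

**Limitations.** Finding a witness is a global optimization problem, and we bound the number of such calls rather than their cost. The results do not cover the Taylor surrogate, the `CBOpt` optimizers derived from it, or the lower CBO. With minibatches, the comparator minimizes the sum of the minibatch bounds, which can differ from the full-batch bound. Without a compactly supported prior, $\Delta$ depends on the trajectory. For a fixed loss, a factor $\log n$ separates Corollary 1 from Theorem 3, and that lower bound concerns this rule only: cutting-plane methods can use fewer calls at the cost of more memory.

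## References

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43.

Bach, F. (2015). Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25.

Bădoiu, M. and Clarkson, K. L. (2003). Smaller core-sets for balls. *SODA*.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Bauschke, H. H., Macklem, M. S., Sewell, J. B., and Wang, X. (2010). Klee sets and Chebyshev centers for the right Bregman distance. *Journal of Approximation Theory*, 162.

Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.

Dvurechensky, P., Safin, K., Shtern, S., and Staudigl, M. (2023). Generalized self-concordant analysis of Frank–Wolfe algorithms. *Mathematical Programming*, 198.

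Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

Freund, R. M. and Grigas, P. (2016). New analysis and results for the Frank–Wolfe method. *Mathematical Programming*, 155.

Guilmeau, T., Hendrikx, H., and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683.

Güler, O. (1996). Barrier functions in interior point methods. *Mathematics of Operations Research*, 21.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69.

Houssineau, J. and Chérief-Abdellatif, B.-E. (2026). From Bayes' rule to Bayes rules: optimal information processing and axiomatic foundations beyond probability. arXiv:2607.08019.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

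Khan, M. E. and Rue, H. (2023). The Bayesian learning rule. *Journal of Machine Learning Research*, 24.

Liu, S., Ayoub, A., Sentenac, F., Tan, X., and Szepesvári, C. (2024). Almost free: self-concordance in natural exponential families and an application to bandits. *NeurIPS*.

Minty, G. J. (1970). On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bulletin of the AMS*, 76.

Montcho, H., Rue, H., and Filippone, M. (2026). Coherent information deletion: Bayesian, generalized Bayesian and possibilistic unlearning. arXiv:2602.09061.

Ni, Y., Houssineau, J., Ong, Y.-S., and Koniusz, P. (2026). Possibilistic predictive uncertainty for deep learning. arXiv:2605.00600.

Nock, R. and Nielsen, F. (2005). Fitting the smallest enclosing Bregman ball. *ECML*.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Singh, J., Wongso, S., Houssineau, J., and Chérief-Abdellatif, B.-E. (2025). Maxitive Donsker–Varadhan formulation for possibilistic variational inference. arXiv:2511.21223.

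Szeptycki, P. and Van Vleck, F. S. (1982). Centers and nearest points of sets. *Proceedings of the AMS*, 85.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*, 69.

Woodruff, D. P. and Yasuda, T. (2023). Online Lewis weight sampling. *SODA*.

Zhao, R. and Freund, R. M. (2023). Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Mathematical Programming*, 199.

# Supplementary Material

## A Related Work

**Possibilistic variational inference.** The bounds, the conjugate families and the natural gradient are due to Singh et al. (2025). Related work addresses axiomatic foundations (Houssineau and Chérief-Abdellatif, 2026), predictive uncertainty (Ni et al., 2026) and unlearning (Montcho et al., 2026). Guilmeau et al. (2026) study convergence rates for probabilistic natural-gradient VI.

**Enclosing balls and Frank–Wolfe methods.** When the posterior is the indicator of a finite set, Algorithm 1 with running means is the enclosing-ball iteration of Bădoiu and Clarkson (2003), extended to Bregman divergences by Nock and Nielsen (2005). General Frank–Wolfe rates use $C_K$ (Jaggi, 2013; Freund and Grigas, 2016). Rates that avoid it assume generalized self-concordance (Dvurechensky et al., 2023) or a logarithmically homogeneous barrier (Zhao and Freund, 2023). Log-partitions are self-concordant for log-concave base measures (Bubeck and Eldan, 2015), and in a generalized sense for one-dimensional families, with constants depending on their tails (Liu et al., 2024). To our knowledge, no earlier logarithmic regret bound for this iteration is uniform over exponential families in terms of $d$ and $\Delta$.

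**Online learning.** Azoury and Warmuth (2001) analyse running means of sufficient statistics, which corresponds to the dual family of Proposition 4. The proof of Proposition 2 adapts the volume arguments of online learning (Hazan et al., 2007), and is close in spirit to bounds on sums of online sensitivities (Woodruff and Yasuda, 2023). Its potential is the characteristic function of a cone, used as a barrier by Güler (1996). The first part of Theorem 3 follows the usual Bayesian route to logarithmic lower bounds (Vovk, 2001).

**Chebyshev centres.** For indicators of compact sets, the variational mode is the Bregman Chebyshev centre, whose uniqueness is proved by Bauschke et al. (2010). Square-root continuity of Euclidean centres is classical (Szeptycki and Van Vleck, 1982). Proposition 3 applies standard convex analysis to general possibility functions, in the spirit of the extension theorems of Minty (1970).

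## B Notations

| Notation | Description |
|---|---|
| $D$, $J$ | Bregman divergence of $A$ and its symmetrization |
| $\Delta$, $C_K$ | KL diameter and curvature constant |
| $R_n$, $\mathcal R_n$ | Regret and minimax regret |
| $\Gamma_n$, $\tau_n$ | Accumulated curvature and length of the schedule |
| $m(f)$ | Variational mode of $f$ |
| $y_+$, $y_-$ | $\max\{y,0\}$ and $\max\{-y,0\}$ |

## C Proofs

### C.1 Proof of Theorem 1

The map $x\mapsto D(x\|u)-D(x\|\eta_t)$ is affine. Evaluating it at $\eta_{t+1}=(1-\rho_t)\eta_t+\rho_t\theta_t$ and rearranging gives

$$
D(\theta_t\|\eta_t)-D(\theta_t\|u)=\Big(\frac1{\rho_t}-1\Big)D(\eta_t\|u)-\frac{D(\eta_{t+1}\|u)}{\rho_t}+\frac{D(\eta_{t+1}\|\eta_t)}{\rho_t}.
$$

By the definition of a witness, the left-hand side is at least $\overline{\mathrm{CBO}}_t(\eta_t)-\overline{\mathrm{CBO}}_t(u)-\varepsilon_t$. After summing over $t$, the coefficient of $D(\eta_t\|u)$ for $2\le t\le n$ is $\rho_t^{-1}-1-\rho_{t-1}^{-1}\le0$. This proves (3). The bound on $\Gamma_n$ follows from the definition of $C_K$. $\square$

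### C.2 Proofs of Results in Section 4

*Proof of Proposition 1.* Let $\psi(y)\doteq e^y-1-y$. This function is convex and non-negative, vanishes at $0$, and decreases on $(-\infty,0]$. For $y\ge0$ and $\rho\in[0,1]$,

$$
\psi(\rho y)\le\rho^2\psi(y),\qquad \frac{y^2}{2+y}\le\psi(-y)\le\frac{y^2}2.\tag{8}
$$

The two upper bounds follow from Taylor expansion. The lower bound is equivalent to $\tanh(y/2)\le y/2$.

Write $\mathbb E$ for expectation under $p_\eta$. For $v\in K$, set

$$
X_v\doteq(v-\eta)^\top(T-\nabla A(\eta)),\qquad L_v\doteq\log(p_v/p_\eta)=X_v-D(v\|\eta).
$$

Then $\mathbb EX_v=0$, $\mathbb Ee^{L_v}=1$ and $\mathbb E\psi(L_v)=D(v\|\eta)\le\Delta$. Since $\log y\le y-1$,

$$
D\big(\eta+\rho(\theta-\eta)\,\|\,\eta\big)=\log\mathbb Ee^{\rho L_\theta}-\rho\,\mathbb EL_\theta\le\mathbb E\psi(\rho L_\theta).\tag{9}
$$

We first use the point $z$ to control the lower tail of $L_\theta$. For $v\in K$, the mean of $X_v$ under $p_z$ is

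$$
(v-\eta)^\top(\nabla A(z)-\nabla A(\eta))=D(v\|\eta)+D(\eta\|z)-D(v\|z)\in[-\Delta,2\Delta].
$$

By (7), $bX_z=\kappa X_c-X_\theta$, so its mean under $p_z$ is at most $(2\kappa+1)\Delta\le2\Delta$. Put $Y\doteq bX_z-2\Delta$. If $b>0$, then $p_z/p_\eta$ is proportional to $e^{Y/b}$, and hence $\mathbb E[Ye^{Y/b}]\le0$. Since $ye^{y/b}\ge y+y_+^2/b$ for every real $y$,

$$
\mathbb EY_+^2\le-b\,\mathbb EY=2b\Delta.\tag{10}
$$

This also holds when $b=0$, because then $Y_+=0$.

Next, $X_c\ge L_c$ gives

$$
-L_\theta=D(\theta\|\eta)+bX_z-\kappa X_c\le3\Delta+Y_++\kappa(L_c)_-.
$$

On the event $\{L_\theta<0\}$, let $U\doteq\min\{-L_\theta,3\Delta\}$, so that $-L_\theta\le U+Y_++\kappa(L_c)_-$. Monotonicity and convexity of $\psi$ yield

$$
\begin{aligned}
\psi(\rho L_\theta)&\le\tfrac13\big[\psi(-3\rho U)+\psi(-3\rho Y_+)+\psi(-3\rho\kappa(L_c)_-)\big]\\
&\le\tfrac32\rho^2(U^2+Y_+^2)+\rho\kappa\,\psi(L_c).
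\end{aligned}
$$

The second line uses (8) for the first two terms, and convexity with $3\rho\kappa\le1$ for the third. By (8) again, $U^2\le(2+U)\psi(-U)\le(2+3\Delta)\psi(L_\theta)$. Therefore

$$
\psi(\rho L_\theta)\le\rho^2\Big(3+\frac92\Delta\Big)\psi(L_\theta)+\frac32\rho^2Y_+^2+\rho\kappa\,\psi(L_c).
$$

The first inequality in (8) shows that this also holds on $\{L_\theta\ge0\}$. Taking expectations and applying (9) and (10) completes the proof. $\square$

*Proof of Proposition 2.* By passing to the affine hull of $K$, which can only decrease $d$, we may assume that $K$ has non-empty interior. Write $\tilde\theta\doteq(1,\theta)\in\mathbb R^{d+1}$ and define

$$
\mathcal C\doteq\{a\tilde\theta:a\ge0,\ \theta\in K\},\qquad
\mathcal C^*\doteq\{y:x^\top y\ge0\text{ for all }x\in\mathcal C\},\qquad
\varphi(x)\doteq\int_{\mathcal C^*}e^{-x^\top y}\,\mathrm dy.
$$

The cone $\mathcal C$ is closed, convex and pointed, and has non-empty interior. Its characteristic function $\varphi$ is positive, finite and continuous on the interior, and tends to infinity at the boundary (Faraut and Korányi, 1994, Section I.3). From the definition, $\varphi(ax)=a^{-(d+1)}\varphi(x)$ for $a>0$, and $\varphi(x+x')\le\varphi(x)$ for $x'\in\mathcal C$.

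Choose $c$ in the interior of $K$ to minimize $\varphi(\tilde c)$, and set

$$
S_t\doteq(1-\rho_t)\tilde\eta_t+\rho_t\tilde c,\qquad
S_t'\doteq S_t+\rho_t\tilde\theta_t=\tilde\eta_{t+1}+\rho_t\tilde c.
$$

Both points are interior to $\mathcal C$. In particular, $\{y\in\mathcal C^*:S_t^\top y=1\}$ is compact and generates $\mathcal C^*$. Let $\kappa_t$ be the maximum of $\rho_t\tilde\theta_t^\top y$ over this set, attained at $y_t$.

The vector $\kappa_tS_t-\rho_t\tilde\theta_t$ has non-negative inner product with every element of $\mathcal C^*$, so it belongs to $\mathcal C$. Its first coordinate is $\kappa_t-\rho_t$. Hence $\kappa_t\ge\rho_t$ and, for some $z_t\in K$,

$$
\kappa_tS_t-\rho_t\tilde\theta_t=(\kappa_t-\rho_t)\tilde z_t.
$$

Subtracting $(\kappa_t-\rho_t)\tilde\eta_t$ and dividing by $\rho_t$ gives the required identity.

To bound the $\kappa_t$, we integrate along lines parallel to $y_t$. Such a line either misses $\mathcal C^*$ or meets it in a half-line $\{y_0+sy_t:s\ge0\}$ with $y_0\in\mathcal C^*$. On this half-line,

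$$
\int_0^\infty e^{-(S_t')^\top(y_0+sy_t)}\,\mathrm ds
=\frac{e^{-\rho_t\tilde\theta_t^\top y_0}}{1+\kappa_t}\int_0^\infty e^{-S_t^\top(y_0+sy_t)}\,\mathrm ds.
$$

Since $\tilde\theta_t^\top y_0\ge0$, Fubini's theorem gives

$$
1+\kappa_t\le\varphi(S_t)/\varphi(S_t').\tag{11}
$$

For $t\ge2$, condition (2) shows that

$$
S_t-(1-\rho_t)S_{t-1}'=\big(\rho_t-(1-\rho_t)\rho_{t-1}\big)\tilde c\in\mathcal C.
$$

Also, $S_1-\rho_1\tilde c\in\mathcal C$, and $S_n'/(1+\rho_n)$ has first coordinate $1$. The properties of $\varphi$ and the choice of $c$ now imply

$$
\varphi(S_t)\le\frac{\varphi(S_{t-1}')}{(1-\rho_t)^{d+1}},\qquad
\varphi(S_1)\le\frac{\varphi(\tilde c)}{\rho_1^{d+1}},\qquad
\varphi(S_n')\ge\frac{\varphi(\tilde c)}{(1+\rho_n)^{d+1}}.
$$

Multiplying (11) over $t$ and inserting these bounds gives $\prod_t(1+\kappa_t)\le e^{(d+1)\tau_n}$. $\square$

*Proof of Theorem 2.* Let $K$ be the convex hull of $\eta_1,\theta_1,\dots,\theta_n$, and take $\kappa_t$ from Proposition 2. Convexity of $D$ in its first argument always gives $D(\eta_{t+1}\|\eta_t)/\rho_t\le\Delta$. When $\kappa_t\le1/4$, we have $\rho_t\le1/4$, and Proposition 1 with $b=\kappa_t/\rho_t-1$ gives

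$$
D(\eta_{t+1}\|\eta_t)/\rho_t\le4\kappa_t\Delta+\tfrac92\rho_t\Delta^2.
$$

Consequently,

$$
\Gamma_n\le\Delta\sum_{t=1}^n\min\{1,4\kappa_t\}+\frac92\Delta^2\sum_{t\le n:\ \rho_t\le1/4}\rho_t.
$$

By concavity of the logarithm,

$$
\min\{1,4\kappa\}\le\frac{\log(1+\kappa)}{\log(5/4)}\le5\log(1+\kappa).
$$

The first sum is thus at most $5(d+1)\tau_n$. The second is at most $\tau_n$, because $\rho_t\le-\log(1-\rho_t)$ for $t\ge2$, and $\rho_1\le-\log\rho_1$ when $\rho_1\le1/4$. This proves (5), and (6) follows from (3). $\square$

### C.3 Proof of Proposition 3

For a regular and minimal family, $\nabla A$ is a bijection from $\Theta$ onto the interior $\Lambda$ of the domain of $A^\dagger$. Its inverse is $\nabla A^\dagger$, and $A^\dagger$ has no subgradient outside $\Lambda$ (Barndorff-Nielsen, 1978, Chapter 9; Rockafellar, 1970, Section 26). For $\lambda=\nabla A(\eta)$,

$$
D_{\max}(f\|g_\eta)=A^\dagger(\lambda)+H_f(\lambda),\qquad
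H_f(\lambda)\doteq\sup_\theta\{\log f(\theta)+A(\theta)-\lambda^\top\theta\}.
$$

The function $H_f$ is closed and convex on $\mathbb R^d$, and is finite at some point of $\Lambda$.

*Part 1.* Choose $\theta_0$ with $f(\theta_0)>0$. Up to a constant, $A^\dagger+H_f$ is bounded below by $A^\dagger(\lambda)-\lambda^\top\theta_0$. This function has bounded sublevel sets because $\theta_0$ is interior to the domain of $A$. A minimizer $\lambda$ therefore exists.

The domain of $H_f$ meets the open set $\Lambda$, so the subdifferential sum rule gives $0\in\partial A^\dagger(\lambda)+\partial H_f(\lambda)$. Hence $\lambda\in\Lambda$, and $m\doteq\nabla A^\dagger(\lambda)$ satisfies

$$
-m\in\partial H_f(\lambda).\tag{12}
$$

Strict convexity of $A^\dagger$ on $\Lambda$ gives uniqueness.

*Part 2.* In this case $D_{\max}(f\|g_\eta)=0$, which is the smallest possible value.

*Part 3.* Let $m',\lambda'$ correspond to $f'$, and put $w\doteq\lambda'-\lambda-v$. By (12),

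$$
H_f(\lambda'-v)\ge H_f(\lambda)-m^\top w,\qquad
H_{f'}(\lambda+v)\ge H_{f'}(\lambda')+m'^\top w.
$$

The hypothesis implies $H_f(\cdot-v)+a'\le H_{f'}\le H_f(\cdot-v)+a$. Adding the two displayed inequalities therefore gives $(m'-m)^\top w\le a-a'$. The claim follows because $(m'-m)^\top(\lambda'-\lambda)=J(m,m')$.

*Part 4.* Let $M$ be a map with properties 2 and 3. Put $x\doteq M(f)$ and $w\doteq\lambda-\nabla A(x)$. For $j\ge1$, let $\theta_j$ attain the supremum defining $H_f(\lambda-w/j)$. Then $-\theta_j$ is a subgradient of $H_f$ at that point, so (12) and monotonicity of subgradients give $(\theta_j-m)^\top w\ge0$. By compactness, upper semicontinuity of $f$ and continuity of $H_f$, a limit point $\bar\theta$ attains the supremum defining $H_f(\lambda)$ and satisfies $(\bar\theta-m)^\top w\ge0$.

Let $v\doteq\nabla A(\bar\theta)-\lambda$ and $f'(\theta)\doteq f(\theta)e^{v^\top(\theta-\bar\theta)}/f(\bar\theta)$. The maximality of $\bar\theta$ says exactly that $f'\preceq g_{\bar\theta}$, and $f'(\bar\theta)=1$. Property 2 gives $M(f')=\bar\theta$. Property 3, with $a=a'$, gives $J(x,\bar\theta)\le v^\top(\bar\theta-x)$, which rearranges to $(\bar\theta-x)^\top w\le0$. Subtracting the earlier inequality yields $J(m,x)=(m-x)^\top w\le0$, so $x=m$. $\square$

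### C.4 Proofs of Results in Section 6

*Proof of Theorem 3, part 1.* Let $V\subset K$ be finite. Draw a distribution $q$ on $V$ from the Dirichlet law with all parameters equal to $\alpha$, and draw $\theta_1,\theta_2,\dots$ independently from $q$. Let $\hat\ell_t$ vanish at $\theta_t$ and be infinite elsewhere, so that $\overline{\mathrm{CBO}}_t=D(\theta_t\|\cdot)$. Denote the mean and covariance of $q$ by $\mu$ and $\Sigma_q$, and put

$$
\mu_t\doteq\mathbb E[\mu\mid\theta_1,\dots,\theta_{t-1}]=\frac{\alpha\sum_{v\in V}v+\sum_{s<t}\theta_s}{\alpha|V|+t-1}.
$$

Every $K$-valued random variable $X$ satisfies $\mathbb ED(X\|\eta)=\mathbb ED(X\|\mathbb EX)+D(\mathbb EX\|\eta)$. Apply this conditionally, first to $\theta_t$ and then to $\mu$. For any strategy,

$$
\mathbb ER_n(\mu)=\sum_{t=1}^n\mathbb ED(\mu\|\eta_t)\ge\sum_{t=1}^n\mathbb ED(\mu\|\mu_t).
$$

Given $q$, the central limit theorem and a Taylor expansion show that $tD(\mu\|\mu_t)$ converges in law to $\frac12Z^\top\nabla^2A(\mu)Z$, with $Z\sim\mathrm N(0,\Sigma_q)$. Fatou's lemma then gives

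$$
\liminf_{n\to\infty}\frac{\mathcal R_n}{\log n}\ge\frac12\,\mathbb E\operatorname{tr}\big(\nabla^2A(\mu)\Sigma_q\big).
$$

The trace is a bounded continuous function of $q$. Letting $\alpha\to\infty$, we may evaluate it at the uniform distribution on $V$. We do so for two instances.

First, take Example 1 with $N=d+1$ and $\beta=\Delta/(3d)$, and let $V$ be the vertex set. The diameter is at most $\Delta$ by (4). Each coordinate $v_i$ has mean $1$ and variance $d$, so half the trace is $\beta d^2/(2e)\ge d\Delta/17$.

Second, take the family on $\{-1,1\}$ with $A(\theta)=\log\cosh\theta$, let $K=[-\Delta/4,\Delta/4]$, and let $V$ be its endpoints. The diameter is at most $\Delta$ because $|A'|\le1$. Half the trace is $\Delta^2/32$.

The larger of these two values is at least $\Delta(\Delta+d)/49$. $\square$

*Proof of Theorem 3, part 2.* We again give two instances.

In Example 1, take $N=4n$ and $\beta=\Delta/(5n)$, so that the diameter is at most $\Delta$. Let the loss be $0$ at $\theta(0)$, $\beta N/2$ at the other vertices, and infinite elsewhere. Let $\chi(s)\doteq1-(1+s)e^{-s}$, which increases from $0$ on $[0,\infty)$. Formula (4) gives

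$$
\overline{\mathrm{CBO}}(\theta(v))=\beta\sum_i\chi(v_i)+\beta\Big(N\max_ie^{-v_i}-\frac N2-1+e^{-N}\Big)_+.
$$

At $v=(1,\dots,1)$, this equals $\beta d\chi(1)$.

Start from $\eta_1=\theta(0)$. All witnesses are vertices, so for $t\le n$ each coordinate $v_i$ of $\eta_t$ is either $0$ or at least $N/n=4$. If some coordinate is $0$, the bound is at least $\beta(2n-1)\ge\beta d$. Otherwise it is at least $\beta d\chi(4)$. Since $\chi(4)<1$ and $\chi(4)-\chi(1)>5/8$, the excess over the minimum is at least $d\Delta/(8n)$ in both cases.

For the second instance, consider any smooth, even, strictly convex generator $G$ on $\mathbb R$ with $G(0)=0$. Fix $N>0$ and $\sigma\doteq N/(2n)$. Let the loss equal $G$ at $\sigma\pm N$ and be infinite elsewhere. The interval between these points has Bregman diameter at most $4NG'(2N)$. Moreover,

$$
\overline{\mathrm{CBO}}(\eta)=\eta G'(\eta)-G(\eta)+N|G'(\eta)|-\sigma G'(\eta)\ge\frac N2|G'(\eta)|,
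\qquad\overline{\mathrm{CBO}}(0)=0.
$$

Start from $\eta_1=\sigma$. For $2\le t\le n$, the difference $\eta_t-\sigma$ is an integer multiple of $N/(t-1)\ge2\sigma$. Thus $|\eta_t|\ge\sigma$ for all $t\le n$, and

$$
\overline{\mathrm{CBO}}(\eta_t)-\min\overline{\mathrm{CBO}}\ge\frac N2\,G'(\sigma).\tag{13}
$$

Take $G=\log\cosh$ and $N=\Delta/4$. The diameter is at most $\Delta$, and $\sigma\le1/8$. Using $\tanh\sigma\ge\sigma-\sigma^3/3$, the right-hand side of (13) is at least $\Delta^2/(65n)$.

The larger of the two excesses is at least $\Delta(\Delta+d)/(73n)$. $\square$

*Proof of Proposition 4.* Let $P_1,P_2$ be independent Poisson variables of mean $e^{-k}$. The law of $k(P_1-P_2)$ generates a regular and minimal family with

$$
A(\theta)=2e^{-k}(\cosh k\theta-1).
$$

Its Legendre transform $G=A^\dagger$ is smooth, even and strictly convex on $\mathbb R$, with $G(0)=0$. For every fixed $x>0$,

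$$
G'(x)=\frac1k\operatorname{arsinh}\Big(\frac{xe^k}{2k}\Big)\longrightarrow1\qquad\text{as }k\to\infty.
$$

Use the construction leading to (13) with $N=1$, and choose $k$ so that $G'(1/(2n))\ge1/2$ and $G'(2)\le2$. The Bregman divergence of $G$ is the KL divergence in mean coordinates. The KL diameter is therefore at most $8$, while the excess is at least $1/4$ for every $t\le n$. $\square$
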